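\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Des}{\mathcal D}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf 1}

\title{Calibrated Inference in Bounded-Degree Markov Random Fields\\ from Few Training Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a way of learning a Markov random field in which the estimation error becomes part of the evidence. The graph is known and has bounded degree $d$, and the local conditional densities are bounded above and below. No decay of correlations is assumed. Each potential is estimated twice, and a small reserved part of the test evidence biases a coin that chooses between the two estimates. On a fixed finite domain, $O(\log(n/\epsilon))$ training configurations then give a \emph{calibrated} posterior over all $n$ variables: it is within $\epsilon$ in total variation of the true conditional law given the unreserved evidence and the chosen potentials, on average over training and test data. The evidence may be a random constant fraction of the variables, or the output of a known identifiable noise channel at each node. Without a reserve, calibration needs $\Omega(n)$ configurations. For variables in $[0,1]^D$ with values missing at random, conditional embeddings give calibration from polylogarithmically many configurations if the conditionals are analytic, and from $\widetilde O(n^{(d+1)D/(2\sigma)})$ if they are $\sigma$-H\"older. We prove that the logarithm is necessary, and that the H\"older exponent is sharp when potentials may involve $d+1$ variables. On trees, belief propagation computes the marginals of the calibrated posterior exactly. On graphs with loops our guarantee is statistical, and does not bound the cost of inference.
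\end{abstract}

\section{Introduction}

Belief propagation (BP) computes or approximates posterior marginals in a Markov random field (MRF) from its local potentials \cite{Pearl}. In applications the potentials usually have to be learned. Kernel BP \cite{KBP} does this without a parametric model, by estimating conditional expectation operators from a training sample. The learned model is then conditioned on a new observation, which in denoising or depth prediction involves every node. Song et al.\ regard the resulting beliefs as estimates of the true posterior. How many training configurations are needed before a learned posterior can be trusted?

The difficulty is that the posterior depends on a product of order $n$ estimated potentials. Learning their product in total variation takes order $n$ samples \cite{DMR}, and accuracy of the individual potentials is not enough. For example, suppose $n$ independent bits have mean $1/2+\eta$, and a model gives them mean $1/2-\eta$. After seeing a third of the bits, the model predicts the wrong majority with near certainty whenever $\eta\gg n^{-1/2}$. In a strongly coupled field, such errors can also affect single nodes.

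Our first contribution is a procedure under which these errors do not accumulate. We sample the learned potentials so that the ratio of each one to the true potential is itself a \emph{likelihood}. The learned model is then the true model conditioned on additional valid evidence. For a known graph of bounded degree, a finite domain, and local conditionals bounded away from zero, $O(\log(n/\epsilon))$ training configurations make this correct up to $\epsilon$ in total variation, on average over training and test data (Theorem~\ref{thm:finite}). The price is an arbitrarily small fixed part of the test evidence, which is used to select the potentials. For every bounded loss, the learner does as well, up to $2\epsilon$, as an oracle that knows the model and sees the remaining evidence.

One consequence can be stated without any reserve. Let the model be pairwise, and let $S$ be a uniformly random set of uniformly random size. From $O(\epsilon^{-4}\log(n/\epsilon))$ configurations and the observation $X_S$, we output a single distribution $Q$ such that
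\begin{equation}\label{eq:headline}
\E\,\big(Q(A)-P^\star(A\mid X_S)\big)^2\le\epsilon\qquad\text{for every fixed event }A .
\end{equation}
The event may concern one node or all of them (Theorem~\ref{thm:all}).

Several earlier works study learning for the purpose of inference. Heinemann and Globerson \cite{HG} assume large girth and decay of correlations. Bresler and Karzand \cite{BK} and Boix-Adser\`a et al.\ \cite{BBK} obtain $O(\log n)$ samples for tree Ising models without external field, when only a bounded number of variables are observed. To our knowledge, no earlier result with sublinear sample size covers all events, linearly many observations and strongly coupled graphs with loops.

Our second contribution extends the procedure to any domain with a finite-rank kernel that approximates the local conditionals, using the conditional embeddings on which kernel BP is built (Theorem~\ref{thm:kernel}). With values missing at random, the sample size is polylogarithmic in $n$ for analytic conditionals on a cube. This includes log-potentials of bounded norm in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel.

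Our third contribution is a set of lower bounds for arbitrary calibrated learners (Theorem~\ref{thm:lower}). On finite domains the factor $\log n$ is necessary, and so is our power of the reserved fraction, up to a logarithm. For H\"older conditionals our exponent is optimal when potentials of all orders are allowed.

\section{Markov Random Fields And Evidence}

\subsection{The Model}

Let $\mathcal G$ be a known graph on $n$ nodes with maximum degree at most $d$. Node $s$ has neighbors $\Gamma_s$ and degree $d_s$. Let $\Cl$ be the set of nonempty cliques with at most $r\le d+1$ nodes, so that $r=2$ gives a pairwise MRF. Each node lies in at most $\Delta:=2^d$ cliques. The variables take values in a standard Borel space $\X$ with a reference probability measure $\nu$, which is uniform if $\X$ is finite.

The true distribution $P^\star$ has a density $p(x)\propto\prod_{c\in\Cl}\Psi_c(x_c)$ with respect to $\nu^n$, with positive potentials. We assume throughout that its local conditional densities satisfy
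\begin{equation}\label{eq:beta}
e^{-\beta}\le p_s(x_s\mid x_{\Gamma_s})\le e^{\beta}
\end{equation}
for a known $\beta$, which may be arbitrarily large. The letter $C$ denotes constants that may change from line to line. They may depend on $d$, $\beta$, a finite domain, and other parameters declared fixed, but never on $n$ or $\epsilon$. We take $0<\epsilon\le1/2$.

We use the canonical potentials of the Hammersley--Clifford theorem, in the local form of \cite{AKN}. Fix $o\in\X$, and let $x^U$ equal $x$ on $U$ and $o$ elsewhere. For any $s\in c$, set
\begin{equation}\label{eq:canon}
\Psi_c(x_c)=\prod_{U\subseteq c}p(x^U)^{(-1)^{|c\setminus U|}}=\prod_{U\subseteq c}p_s(x^U_s\mid x^U_{\Gamma_s})^{(-1)^{|c\setminus U|}}.
\end{equation}
The two products agree because $p/p_s$ does not depend on $x_s$. M\"obius inversion gives $p\propto\prod_{c\in\Cl}\Psi_c$.

\subsection{Declared Evidence And Probes}

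The learner receives $m$ independent training configurations from $P^\star$. A further independent configuration $X$ is seen only through an observation $O$, generated by a known channel. From $O$ and its own randomness, the learner forms \emph{declared evidence} $Y$, on which it will condition in the usual way. What is left in $O$ is the \emph{reserve}.

We say that the reserve supplies \emph{$\kappa$-probes} if the learner can also compute signed measures $B_{s,c}$ on $\X$, one for each $s\in c\in\Cl$, which are independent given $(X,Y)$ and satisfy
\begin{equation}\label{eq:probe}
|B_{s,c}|(\X)\le\kappa,\qquad \E[B_{s,c}f\mid X,Y]=f(X_s)\quad\text{for all bounded measurable }f .
\end{equation}
Necessarily $\kappa\ge1$. A probe is a noisy but unbiased look at one variable. We write $B_c=\bigotimes_{s\in c}B_{s,c}$.

\begin{proposition}\label{prop:probes}
Let $0<\delta\le1$. The reserve supplies $\kappa$-probes in each of the following cases.
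\begin{enumerate}
\item[(a)] \emph{A few labels.} The domain and $Y$ are arbitrary, and in addition each $X_s$ is revealed independently with probability $\delta$. Here $\kappa=\Delta/\delta$.
\item[(b)] \emph{Missing data.} The domain is arbitrary, $O$ reveals each $X_s$ independently with probability $\pi\ge\delta$, and $Y$ reveals each with probability $\pi-\delta$. Here $\kappa=\Delta/\delta$.
\item[(c)] \emph{Gaussian noise.} The domain is a set of $q$ points in $[0,1]$, $O$ adds independent Gaussian noise of precision $\gamma>\delta$, and $Y$ has precision $\gamma-\delta$. Here $\kappa\le C\delta^{-(q-1)/2}$.
\item[(d)] \emph{Identifiable noise.} The domain is finite, and $O_s\sim K(\cdot\mid X_s)$ independently, for a fixed channel whose laws $K(\cdot\mid x)$ are linearly independent. To form $Y$, each $O_s$ is replaced with probability $\delta$ by a draw from the average of these laws. Here $\kappa\le C/\delta$.
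\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:probes}.

\subsection{Calibration}

Let $\nu^n(\cdot\mid y)$ be the posterior given $Y=y$ under the prior $\nu^n$. The posterior of a model with potentials $\Lambda=(\Lambda_c)$ is
\[
Q_{\Lambda,y}(dx)\ \propto\ \prod_{c\in\Cl}\Lambda_c(x_c)\ \nu^n(dx\mid y).
\]
The true posterior is $Q_{\Psi,y}$. For a learner that outputs $\Lambda$, draw $X'\sim Q_{\Lambda,Y}$ and define the \emph{calibration error}
\begin{equation}\label{eq:err}
\err:=\E\,\TV\big(\Law(X\mid Y,\Lambda),\,Q_{\Lambda,Y}\big)=\TV\big(\Law(X,Y,\Lambda),\,\Law(X',Y,\Lambda)\big).
\end{equation}
Here $P^\star$ is fixed, with no prior on it. The laws are taken over the training sample, the test instance and the learner's randomness. Our random potentials are indexed by finitely many real parameters, so the conditional laws exist.

When $\err$ is small, the true configuration is indistinguishable from a draw from the reported posterior, even to someone who knows $P^\star$ and the report. In particular, a credible set of level $a$ for the whole configuration covers $X$ with probability at least $a-\err$.

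If $\Lambda$ is computed from the training sample and $Y$ alone, then $\Law(X\mid Y,\Lambda)$ is the true posterior given $Y$. Calibration is then the same as learning that posterior in total variation. This takes $\Omega(n)$ samples already for independent bits of which a constant fraction are hidden \cite{DMR}.

\section{Properties of Unbiased Potentials}

Let $\mu_c$ be the law of a positive unbiased estimate of $\Psi_c$. For every $x_c$, the measure
\begin{equation}\label{eq:tilt}
\mu_c(d\lambda)\,\frac{\lambda(x_c)}{\Psi_c(x_c)}
\end{equation}
has total mass one. It therefore defines a channel from $x_c$ to potentials $\lambda$.

\begin{property}\label{prop:key}
Suppose that, given $(X,Y)$, the potentials $\Lambda_c$ are independent with laws \eqref{eq:tilt} at $x_c=X_c$. Then $\Law(X\mid Y,\Lambda)=Q_{\Lambda,Y}$.
\end{property}

Indeed, Bayes' rule multiplies the true posterior by $\prod_c\Lambda_c(x_c)/\Psi_c(x_c)$, and the unknown potentials cancel. Neither the size of the graph nor its correlations enter.

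Sampling from \eqref{eq:tilt} appears to require both $X$ and $\Psi_c$. In fact a probe and three estimates are enough. Let $\Lambda_c^1,\Lambda_c^2$ estimate $\Psi_c$, and let $R_c$ estimate $1/\Psi_c$. Using a fresh coin for each clique, set
\begin{equation}\label{eq:select}
\boxed{\ \Lambda_c=\Lambda_c^1\ \text{ with probability }\ \tfrac12+\tfrac12B_c\big[(\Lambda_c^1-\Lambda_c^2)R_c\big],\qquad \Lambda_c=\Lambda_c^2\ \text{ otherwise.}\ }
\end{equation}
The rule is affine in the probe and in each estimate. Averaging therefore replaces the probe by evaluation at $X_c$, and the two discarded estimates by their means. For unbiased estimates, a candidate $\lambda$ receives weight $1+(\lambda-\Psi_c)/\Psi_c=\lambda/\Psi_c$ at $X_c$, which is \eqref{eq:tilt}. The estimates need only be accurate enough for \eqref{eq:select} to be a probability, and this accuracy does not depend on $n$.

The next lemma also allows a small bias. We say that $Y$ \emph{reveals at rate} $\pi_0$ if it determines $(S,X_S)$, where $S$ is independent of $X$ and contains each node independently with probability $\pi_0$.

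\begin{lemma}\label{lem:select}
Suppose the reserve supplies $\kappa$-probes. Let all the functions $\Lambda_c^1,\Lambda_c^2,R_c$ be mutually independent, and independent of $(X,Y)$ and the probes. Suppose that each of $\Lambda_c^1/\Psi_c$, $\Lambda_c^2/\Psi_c$ and $R_c\Psi_c$ is everywhere within $\kappa^{-r}/4$ of one, and has pointwise mean within $b$ of one. Then \eqref{eq:select} gives $\err\le6\Delta nb$. If $Y$ reveals at rate $\pi_0$, then also $\err\le3\Delta\pi_0^{-r}\sqrt n\,b$.
\end{lemma}

The proof is in Appendix~\ref{app:select}.

\section{Calibrated Kernel Belief Propagation}

\subsection{Independent Estimates from a Dependent Field}\label{sec:design}

Lemma~\ref{lem:select} asks for independent estimates at different cliques, whereas a training configuration may have long-range correlations. We obtain independence by conditioning.

Color the nodes with $d+1$ colors so that neighbors differ. Split the training sample into batches of $N$ configurations, and assign each batch a color. In a batch, call the variables of that color \emph{responses}. Let the \emph{design} $\Des$ consist of all other variables in all batches. By the Markov property, the responses are independent given $\Des$, with densities $p_s(\cdot\mid X_{\Gamma_s})$. Estimates that use different pairs (node, batch of that node's color) are therefore independent given $\Des$.

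By \eqref{eq:canon}, both $\Psi_c$ and $1/\Psi_c$ are products of at most $2^r$ terms of the form $p_s$ or $1/p_s$, for one chosen $s\in c$. We form $\Lambda_c^1,\Lambda_c^2,R_c$ by estimating every term from its own batches at $s$. Each node needs at most $3\cdot2^r\Delta$ such \emph{elementary estimates}. We then apply \eqref{eq:select}. To make the procedure always defined, we clip the probability to $[0,1]$, and replace an undefined or nonpositive potential by $1$.

\subsection{Finite Domains}

Let $|\X|=q$. In one batch, let $N_u$ count the configurations with $X_{\Gamma_s}=u$, and let $N_{au}$ count those among them with $X_s=a$. We estimate $p_s(a\mid u)$ and its reciprocal by
\begin{equation}\label{eq:counts}
q\,\frac{N_{au}}{N_u}\qquad\text{and}\qquad\frac1q\cdot\frac{N_u+1}{N_{au}+1}.
\end{equation}

\begin{theorem}\label{thm:finite}
Let $\X$ be finite, and suppose the reserve supplies $\kappa$-probes. If
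\[
m\ \ge\ C\kappa^{2r}\log(n/\epsilon),
\]
then the procedure has $\err\le\epsilon$ for every $P^\star$ satisfying \eqref{eq:beta}.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Given the probes, training and selection take $O(nm)$ arithmetic operations.

\subsection{General Domains}

Partition $\X$ into $M$ cells of measure $1/M$; the choice $M=1$ is allowed. Let $\phi$ be a finite feature map whose components are orthonormal in $L^2(\nu)$, each supported on one cell. Its kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and its RKHS is $\F$. Choose $J\ge1$ with $k(x,x)\le MJ$ for all $x$.

For a node $s$ and one batch, write $(A_i,U_i)_{i\le N}$ for the values of $(X_s,X_{\Gamma_s})$. Define the tensor feature $\xi(u)=\bigotimes_{t\in\Gamma_s}\phi(u_t)$ and $\widehat\Sigma=\frac1N\sum_i\xi(U_i)\xi(U_i)^\top$. The empirical conditional embedding \cite{SHSF,KBP}, evaluated at $a$, is
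\begin{equation}\label{eq:embed}
\widehat p(a\mid u)=\sum_{i=1}^Nw_i(u)\,k(a,A_i),\qquad w_i(u)=\tfrac1N\,\xi(U_i)^\top\widehat\Sigma^{-1}\xi(u).
\end{equation}
We use no ridge term, since it would add bias. To estimate $1/p_s$ we take copies $\widehat p_1,\dots,\widehat p_T$ from separate batches, and truncate a geometric series:
\begin{equation}\label{eq:recip}
\omega\sum_{j=0}^T\prod_{i=1}^j(1-\omega\widehat p_i),\qquad \omega=e^{-\beta}/2,\quad T=\lceil C\log(n\kappa/\epsilon)\rceil .
\end{equation}

\begin{theorem}\label{thm:kernel}
Suppose the reserve supplies $\kappa$-probes, and each $p_s$ is uniformly within $\alpha$ of a function in $\F^{\otimes(d_s+1)}$. If
\[
J^{(d+1)/2}\alpha\le\frac1C\min\Big\{\kappa^{-r},\frac\epsilon n\Big\}
\qquad\text{and}\qquad
m\ge C\kappa^{2r}(MJ^3)^{d+1}\log^2\frac{n\kappa MJ}{\epsilon},
\]
then $\err\le\epsilon$. If $Y$ reveals at rate $\pi_0$, then $\epsilon/n$ may be replaced by $\pi_0^r\epsilon/\sqrt n$.
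\end{theorem}

\begin{corollary}\label{cor:smooth}
Let $\X=[0,1]^D$ with Lebesgue measure and $D$ fixed.
\begin{enumerate}
\item[(a)] Suppose every $p_s$ extends holomorphically to a fixed complex neighborhood of its cube, with a fixed bound. Given $\kappa$-probes, $m=C\kappa^{2r}\log^{6D(d+1)+2}(n\kappa/\epsilon)$ suffices for $\err\le\epsilon$.
\item[(b)] Suppose every $p_s$ lies in a fixed H\"older ball of order $\sigma$. For missing data with fixed $\delta<\pi$ and fixed $\epsilon$, $m=O(n^{(d+1)D/(2\sigma)}\log^2n)$ suffices for $\err\le\epsilon$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:kernel}. There we also check that (a) covers log-potentials of bounded norm in the RKHS of a fixed Gaussian kernel.

\subsection{Message Updates}

Consider a pairwise model in which $Y$ consists of separate observations of the nodes. BP on the selected potentials has updates
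\[
m_{ts}(x_s)=\int\Lambda_{st}(x_s,x_t)\Lambda_t(x_t)\prod_{u\in\Gamma_t\setminus s}m_{ut}(x_t)\ \nu(dx_t\mid y_t).
\]
The potentials are polynomials in the estimates \eqref{eq:embed}. Hence every message lies in the finite-dimensional space spanned by products of at most $2^rT$ functions from $\F$, and each update is a multilinear map of coefficient vectors. In Corollary~\ref{cor:smooth}, this is a space of piecewise polynomials of logarithmic or polylogarithmic degree.

On a tree, $2(n-1)$ updates give the exact marginals of $Q_{\Lambda,Y}$. On a graph with loops, the identity $\Lambda_c=\Psi_c\cdot(\Lambda_c/\Psi_c)$ shows that BP runs exactly as it would on the true model with the local evidence of Property~\ref{prop:key}. The error caused by the loops themselves remains, and we do not bound it.

\section{Decisions And Conditional Probabilities}

Calibration implies accuracy, because the report is the posterior given at least the evidence $Y$. Write $Q=Q_{\Lambda,Y}$. For $f:\X^n\to[0,1]$, let $\mathrm{mmse}_f(Y)=\E(f(X)-\E[f(X)\mid Y])^2$, computed under the true model.

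\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(a)] Suppose $\err\le\epsilon$. For every loss with values in $[0,1]$ and finitely many actions, acting optimally under $Q$ has risk at most $2\epsilon$ above the true Bayes risk given $Y$. For every $f:\X^n\to[0,1]$,
\[
\E\big(Qf-\E[f(X)\mid O]\big)^2\le\mathrm{mmse}_f(Y)-\mathrm{mmse}_f(O)+\epsilon .
\]
\item[(b)] Let $\X$ be finite. Let $|S|$ be uniform on $\{0,\dots,n\}$, and let $S$ be uniform given its size. From $m=C\epsilon^{-2r}\log(n/\epsilon)$ configurations and $(S,X_S)$, a learner can output a distribution $Q$ with
\[
\sup_{f:\X^n\to[0,1]}\E\big(Qf-\E[f(X)\mid S,X_S]\big)^2\le\epsilon .
\]
The same holds in the setting of Corollary~\ref{cor:smooth}(a), with the logarithm raised to the power given there.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\widehat a$ be optimal under $Q$, and let $a^\star(Y)$ be the Bayes rule. For a loss $\ell$, two uses of \eqref{eq:err} give
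\[
\E\ell(X,\widehat a)\le\E\ell(X',\widehat a)+\epsilon\le\E\ell(X',a^\star)+\epsilon\le\E\ell(X,a^\star)+2\epsilon .
\]
Next, $Qf$ is a function of $(Y,\Lambda)$, so
\[
\E(f(X)-Qf)^2=\mathrm{mmse}_f(Y,\Lambda)+\E\big(Qf-\E[f(X)\mid Y,\Lambda]\big)^2\le\mathrm{mmse}_f(Y)+\epsilon .
\]
It is also independent of $X$ given $O$, so the left side equals $\mathrm{mmse}_f(O)+\E(Qf-\E[f(X)\mid O])^2$.

(b) The set $S$ can be generated by drawing $\pi$ uniformly from $[0,1]$ and including each node with probability $\pi$. The learner can sample $\pi$ given $S$, so we may take it as known. Put $\delta=\epsilon/3$. If $\pi\ge\delta$, use Proposition~\ref{prop:probes}(b) with calibration error $\epsilon/3$. Otherwise output anything. The value $G(\pi)$ of $\mathrm{mmse}_f$ at observation rate $\pi$ lies in $[0,1/4]$. By (a), the squared error is at most
\[
\delta+\int_\delta^1\big(G(\pi-\delta)-G(\pi)\big)\,d\pi+\frac\epsilon3\ \le\ \delta+\int_0^\delta G(\pi)\,d\pi+\frac\epsilon3\ \le\ \epsilon.\qedhere
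\]
\end{proof}

\section{Lower Bounds}

We now allow a learner to output any distribution $Q$ on $\X^n$, using the training sample and all of $O$. We ask only that $\E\,\TV(\Law(X\mid Q),Q)$ be small. By data processing, this quantity is at most \eqref{eq:err}.

\begin{theorem}\label{thm:lower}
Let $\beta=1$, $m\ge1$, and let $O$ reveal each variable independently with probability $\pi$. In each case below, every learner has $\E\,\TV(\Law(X\mid Q),Q)\ge1/2$ for some $P^\star$ in the stated class.
\begin{enumerate}
\item[(a)] The variables are independent bits, $\pi<1$ is fixed, and $m\le(\log n)/C$.
\item[(b)] The variables are binary, the graph is a disjoint union of $r$-cliques and isolated nodes, $m\log(2m)\le\pi^{-2r}/C$, and $n\ge Cm^8$.
\item[(c)] The graph is as in (b), $\X=[0,1]^D$, the conditionals lie in a fixed $\sigma$-H\"older ball of radius greater than one, $\pi<1$ is fixed, and $m\le n^{rD/(2\sigma)}/C$.
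\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With missing data at a fixed rate in $(0,1)$, the sample complexity of calibration on finite domains is thus $\Theta(\log n)$. Part (b), with $\pi=\delta$, shows that the factor $\delta^{-2r}$ in Theorem~\ref{thm:finite} cannot be replaced by a smaller power. For $r=d+1$, part (c) matches Corollary~\ref{cor:smooth}(b) up to $\log^2n$.

\section{Plug-In And Randomized Inference}

The usual approach inserts one estimated model into Bayes' rule. For kernel BP on a fixed tree, its consistency was shown in \cite{SGG}. Parameters of bounded-degree models can be estimated uniformly well from $O(\log n)$ samples \cite{KM}, but the example in the introduction shows that this alone does not give \eqref{eq:headline}. For Gaussian noise, Verd\'u's formula \cite{Verdu} converts relative entropy into excess squared error, summed over nodes and integrated over noise levels. It does not control a specified event or the joint posterior. Wainwright \cite{Wainwright} showed that an inconsistent model can compensate for approximate inference, and Cui and Liu \cite{CL} reduce the bias of a plug-in posterior to high order. The tree results \cite{BK,BBK} allow an unknown graph, which ours do not.

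Our construction draws on several known ideas. Treating an unbiased estimate as an auxiliary variable, whose law is then tilted as in \eqref{eq:tilt}, is the principle of pseudo-marginal Monte Carlo \cite{AR}. Realizing an unknown probability through a bounded unbiased estimate is a Bernoulli factory \cite{KO}. Splitting an observation by added randomness is known as data fission \cite{LDWR}. Venn predictors \cite{VGS} obtain calibration by including the test point in the training set, for every possible value of its label. What we add is the selection rule \eqref{eq:select}, which produces the tilt separately at every clique from a weak look at the test point.

\section{Conclusions and Further Work}

For MRFs on a known graph of bounded degree with bounded local conditionals, a calibrated joint posterior can be learned from far fewer samples than the distribution itself. Several questions remain. Our guarantees average over the training sample and concern evidence drawn from the model. For continuous variables, our probes need some values to be observed exactly, so Gaussian noise alone is not covered. For $r<d+1$ there is a gap between the H\"older exponents. Finally, we do not know whether the factor $\log n$ is needed for the weaker conclusion \eqref{eq:headline}.

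\appendix
\section*{Supplementary Material}

Appendix~\ref{app:probes} constructs the probes. Appendix~\ref{app:select} analyzes the selection rule. Appendices~\ref{app:finite} and~\ref{app:kernel} prove the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Construction of Probes}\label{app:probes}

Write $\iota_x$ for the point mass at $x$. We prove the four parts of Proposition~\ref{prop:probes}.

(a) Give each pair $(s,c)$ an independent mark with probability $\delta/\Delta$. A node has some mark with probability at most $\delta$, so the marks can be generated by thinning the revealed set. Set $B_{s,c}=(\Delta/\delta)\iota_{X_s}$ if $(s,c)$ is marked, and $B_{s,c}=0$ otherwise.

(b) The union of independent sets of rates $\pi-\delta$ and $\delta$ has rate at most $\pi$. Both sets can therefore be generated inside the observed set, and (a) applies.

(c) The precision-weighted mean of Gaussian observations is sufficient for their common mean. From $O_s$ we can thus generate independent observations of precision $\gamma-\delta$ and, $\Delta$ times, of precision $t^2=\delta/\Delta$. Rescale one of the latter to $Z\sim N(tX_s,1)$. Then $e^{j^2/2+ijZ}$ is an unbiased estimate of $(e^{itX_s})^j$. The $q$ points $e^{itx}$ are separated by $t/C$. Lagrange interpolation at these points, followed by taking real parts, gives unbiased estimates of the indicators $\one\{X_s=a\}$ bounded by $Ct^{-(q-1)}$. Use them as the masses of the probe.

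(d) By linear independence, there are bounded functions $g_a$ with $\E[g_a(O_s)\mid X_s]=\one\{X_s=a\}$. Let $\bar K$ be the average law, let $F_s$ indicate replacement, and put
\[
v_y(x)=1+\frac{1-\delta}{\delta}\,\frac{dK(\cdot\mid x)}{d\bar K}(y)\le\frac q\delta .
\]
Given $(X,Y)$, we have $F_s=1$ with probability $1/v_{Y_s}(X_s)$, and on this event $O_s\sim K(\cdot\mid X_s)$. Hence $B_s=F_s\sum_ag_a(O_s)v_{Y_s}(a)\iota_a$ satisfies \eqref{eq:probe} with some bound $\kappa'\le C/\delta$, independently over $s$.

It remains to turn one probe into $\Delta$ independent ones. Let $t=1/(2q\Delta\kappa')$. For $z\in\X^\Delta$ put
\[
u_z(x)=\prod_{j=1}^\Delta\big(1-t+qt\one\{z_j=x\}\big)-1 .
\]
Then $|u_z|\le1/\kappa'$ and $\sum_zu_z=0$, so we may draw $z$ with probability $q^{-\Delta}(1+B_su_z)$. Given $(X,Y)$, the $z_j$ are independent with law $(1-t)\nu+t\iota_{X_s}$. The measures $t^{-1}(\iota_{z_j}-(1-t)\nu)$ are the required probes. \qed

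\section{Analysis of the Selection Rule}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We may assume $b\le1/4$. We have $|(\Lambda_c^1-\Lambda_c^2)R_c|\le\frac58\kappa^{-r}$, and $|B_c|$ has mass at most $\kappa^r$. Thus \eqref{eq:select} is a probability.

Condition on $(X,Y)=(x,y)$. The $\Lambda_c$ are independent, since they use disjoint collections of estimates and probes. By \eqref{eq:probe} and independence, $B_c$ has mean $\iota_{x_c}$. Let $\mu_c^j$ be the law of $\Lambda_c^j$, and denote means by bars. The conditional law of $\Lambda_c$ is
\begin{equation}\label{eq:law}
\frac12\sum_{j=1}^2\mu_c^j(d\lambda)\Big[1+\big(\lambda(x_c)-\bar\Lambda_c^{3-j}(x_c)\big)\bar R_c(x_c)\Big].
\end{equation}
Put $u=\lambda(x_c)/\Psi_c(x_c)\in[3/4,5/4]$. Each bracket equals $1+(u-1-e_1)(1+e_2)$ with $|e_1|,|e_2|\le b$. It differs from $u$ by at most $3b/2\le2bu$. With respect to $(\mu_c^1+\mu_c^2)/2$, the law \eqref{eq:law} therefore has density
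\[
\frac{\lambda(x_c)}{\Psi_c(x_c)}\,e^{h_c(\lambda,x_c)},\qquad|h_c|\le3b,
\]
which does not depend on $y$. Let $\Pi=\Law(X\mid Y,\Lambda)$ and $Q=Q_{\Lambda,Y}$. Bayes' rule gives
\[
\Pi(dx)\propto e^{H(x)}Q(dx),\qquad H(x)=\sum_ch_c(\Lambda_c,x_c).
\]
Since $d\Pi/dQ\ge e^{-2\|H\|_\infty}$, we get $\TV(\Pi,Q)\le2\|H\|_\infty\le6\Delta nb$.

Now suppose $Y$ reveals the set $S$ at rate $\pi_0$. Define
\[
\widehat H=\sum_c\pi_0^{-|c|}\one\{c\subseteq S\}\,h_c(\Lambda_c,X_c),
\]
which is a function of $(Y,\Lambda)$. As \eqref{eq:law} does not depend on $y$, the set $S$ is independent of $(X,\Lambda)$. Given $(X,\Lambda)$, the difference $\widehat H-H(X)$ has mean zero. It changes by at most $3\Delta b\pi_0^{-r}$ when one node enters or leaves $S$. The bounded differences inequality gives
\[
\E e^{\pm2(\widehat H-H(X))}\le e^v,\qquad v=\tfrac92n\Delta^2b^2\pi_0^{-2r}.
\]
Moreover,
\[
1+\chi^2(\Pi\,\|\,Q)=\Pi[e^H]\,\Pi[e^{-H}]=\Pi[e^{H-\widehat H}]\,\Pi[e^{\widehat H-H}].
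\]
By the Cauchy--Schwarz and Jensen inequalities, the expectation of this product is at most $e^v$. Hence $\err\le\min\{1,\frac12\sqrt{e^v-1}\}\le\sqrt v$.
\end{proof}

Our estimates meet the hypotheses of Lemma~\ref{lem:select} only with high probability, so we compare them with surrogates. Let $\eta=2^{-r-3}\kappa^{-r}$. Call an elementary estimate $\widehat g$ of $g$ \emph{$(b,\zeta)$-accurate} if there is a function $\widetilde g$, determined by $P^\star$, $\Des$ and the same responses, such that $\Pr(\widetilde g\ne\widehat g)\le\zeta$ and, almost surely,
\[
\|\widetilde g/g-1\|_\infty\le\eta,\qquad\big\|\E[\widetilde g\mid\Des]/g-1\big\|_\infty\le b .
\]

\begin{lemma}\label{lem:surrogate}
If all elementary estimates are $(b,\zeta)$-accurate, then $\err\le Cn(\zeta+b)$. If $Y$ reveals at rate $\pi_0$, then also $\err\le C(n\zeta+\pi_0^{-r}\sqrt n\,b)$.
\end{lemma}

\begin{proof}
We may assume $b\le\eta$. Run the procedure on the surrogates, which are independent given $\Des$. A product of at most $2^r$ of them has relative error at most $2^{r+1}\eta=\kappa^{-r}/4$, and conditional relative bias at most $2^{r+1}b$. Apply Lemma~\ref{lem:select} given $\Des$. By convexity of total variation, its bounds persist after averaging over $\Des$. With the same coins, the actual run agrees with the surrogate run except with probability $Cn\zeta$. Each of the two laws on the right of \eqref{eq:err} thus changes by at most $Cn\zeta$.
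\end{proof}

We also record a bound on the design. The conditional density of a variable given any set of other variables is an average of its local conditionals. By \eqref{eq:beta} and the chain rule, $X_{\Gamma_s}$ has density between $e^{-\beta d}$ and $e^{\beta d}$.

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Fix a node and a batch. Except with probability $Ce^{-N/C}$, the design has $N_u\ge N/C$ for all $u$. On other designs, let the surrogate be the true function.

Given a good design, $N_{au}$ is binomial with parameters $N_u$ and $\theta=p_s(a\mid u)/q\ge e^{-\beta}/q$. The first estimate in \eqref{eq:counts} is bounded and unbiased. For the second, the binomial theorem gives
\[
\E\frac{N_u+1}{N_{au}+1}=\frac{1-(1-\theta)^{N_u+1}}\theta,\qquad
\E\Big(\frac{N_u+1}{N_{au}+1}\Big)^2\le\E\frac{2(N_u+1)^2}{(N_{au}+1)(N_{au}+2)}\le\frac2{\theta^2}.
\]
Let $N\ge C/\eta$. By Hoeffding's inequality, either estimate has relative error at most $\eta$ at all $(a,u)$, except with conditional probability $Ce^{-N\eta^2/C}$. On that exceptional event, replace it by the true function. By Cauchy--Schwarz and the second moment bound, this changes its mean by at most $Ce^{-N\eta^2/C}$, with a larger $C$.

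All elementary estimates are therefore $(b,\zeta)$-accurate with $b,\zeta\le Ce^{-N\eta^2/C}$. Take $N=C\kappa^{2r}\log(n/\epsilon)$ and apply Lemma~\ref{lem:surrogate}. The number of batches is bounded, so $m\le CN$ suffices. \qed

\section{Proofs of Theorem~\ref{thm:kernel} and Corollary~\ref{cor:smooth}}\label{app:kernel}

The first three steps are a standard least-squares analysis, carried out given the design. Put $L=MJ$. Integrating $k(x,x)$ over a cell shows that each cell carries at most $J$ features, so $\dim\F\le L$.

\paragraph{The design.}
Call the design of a batch at $s$ good if $\widehat\Sigma\succeq\frac12e^{-\beta d}I$, and every product cell of $\X^{d_s}$ contains at most $2e^{\beta d}N/M^{d_s}$ of the $U_i$. We use the matrix Chernoff bound \cite{Tropp}. It states that a sum of independent positive semidefinite $j\times j$ matrices of norm at most $R$, with mean $\succeq\mu I$, fails to be $\succeq\mu I/2$ with probability at most $je^{-\mu/(8R)}$. Here $\|\xi\|^2\le L^d$ and $\E\xi\xi^\top\succeq e^{-\beta d}I$. Together with the scalar Chernoff bound, this shows that the design is good except with probability $2L^de^{-N/(CL^d)}$.

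On a good design,
\[
\sum_iw_i(u)^2=\tfrac1N\xi(u)^\top\widehat\Sigma^{-1}\xi(u)\le\frac{CL^{d_s}}N,\qquad|w_i(u)|\le\frac{CL^{d_s}}N .
\]
The matrix $\widehat\Sigma$ is block diagonal, so $w_i(u)=0$ unless $U_i$ and $u$ share a product cell. Cauchy--Schwarz then gives $\sum_i|w_i(u)|\le CJ^{d/2}$. In the same way, $\int|k(a,a')|\,\nu(da')\le\sqrt J$. In particular $\|\widehat p\|_\infty\le CL^{d+1}$.

\paragraph{Bias.}
We have $\E[\widehat p\mid\Des]=\mathcal Pp_s$, where
\[
\mathcal Pg(a,u)=\sum_iw_i(u)\int k(a,a')\,g(a',U_i)\,\nu(da').
\]
The operator $\mathcal P$ fixes $\F^{\otimes(d_s+1)}$, and has norm at most $CJ^{(d+1)/2}$ for the supremum norm. Hence
\[
\|\mathcal Pp_s-p_s\|_\infty\le b_0:=CJ^{(d+1)/2}\alpha .
\]

\paragraph{Fluctuations.}
At a fixed $(a,u)$, the summands of \eqref{eq:embed} are independent given $\Des$. Both their size and their total variance are at most $CL^{d+1}/N$. By Bernstein's inequality, a deviation greater than $t\le1$ has probability at most $2e^{-Nt^2/(CL^{d+1})}$.

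In each cell choose as many points as there are features, so that the determinant of feature values is at least half its supremum in absolute value. By Cramer's rule, the associated Lagrange functions are bounded by $2$. The supremum of a function in $\F^{\otimes(d_s+1)}$ is thus at most $(2J)^{d+1}$ times its maximum on a grid of at most $L^{d+1}$ points. Therefore, on a good design,
\[
\Pr\big(\|\widehat p-\mathcal Pp_s\|_\infty>t\mid\Des\big)\le\zeta_0:=2L^{d+1}\exp\Big(-\frac{Nt^2}{C(MJ^3)^{d+1}}\Big).
\]
For large enough $C$, $\zeta_0$ also bounds the probability of a bad design.

Take $t=\eta/C_1$, with $C_1$ a large constant. The hypothesis on $\alpha$ ensures $b_0\le t$. Let $\widetilde p=\widehat p$ if the design is good and this deviation is at most $t$, and let $\widetilde p=p_s$ otherwise. Then
\[
\Pr(\widetilde p\ne\widehat p)\le2\zeta_0,\qquad\|\widetilde p-p_s\|_\infty\le2t,\qquad\|\E[\widetilde p\mid\Des]-p_s\|_\infty\le b_0+CL^{d+1}\zeta_0 .
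\]

\paragraph{Reciprocals.}
Let $\rho=1-e^{-2\beta}/4$. If $\|g_i-p_s\|_\infty\le\tau\le e^{-\beta}/2$ for all $i$, then $|1-\omega g_i|\le\rho$. Telescoping each product gives
\[
\Big|\omega\sum_{j=0}^T\prod_{i=1}^j(1-\omega g_i)-\frac1{p_s}\Big|\le\omega^2\tau\sum_{j\ge1}j\rho^{j-1}+\frac{\omega\rho^{T+1}}{1-\rho}\le C(\tau+\rho^T).
\]
As a surrogate for \eqref{eq:recip}, use the same formula with the $\widetilde p_i$. Taking $g_i=\widetilde p_i$ bounds its error. The formula is affine in each of the conditionally independent $\widetilde p_i$, so taking $g_i=\E[\widetilde p_i\mid\Des]$ bounds its bias.

For $C_1$ and the constant in $T$ large enough, all elementary estimates are thus $(b,\zeta)$-accurate, with
\[
b\le C(b_0+L^{d+1}\zeta_0+\rho^T),\qquad\zeta\le2T\zeta_0 .
\]
Choose $N=C\kappa^{2r}(MJ^3)^{d+1}\log(n\kappa MJ/\epsilon)$. In Lemma~\ref{lem:surrogate}, the terms involving $\zeta_0$ and $\rho^T$ then contribute at most $\epsilon/2$ to the first bound, and the term involving $b_0$ contributes at most $\epsilon/2$ by hypothesis.

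For the last claim of the theorem, we may assume $\pi_0^{-r}\le\sqrt n$, since otherwise the new hypothesis implies the old one. The same estimates then apply to the second bound of Lemma~\ref{lem:surrogate}. There are at most $CT$ batches, which gives the stated $m$. \qed

\paragraph{Proof of Corollary~\ref{cor:smooth}.}
Divide $[0,1]^D$ into $M$ equal cubes. On each, use the orthonormal Legendre polynomials of degree less than $j$ in every coordinate. We may take $J=j^{2D}$.

In (a), take $M=1$. Polynomial approximation of holomorphic functions gives $\alpha\le Ce^{-j/C}$, so $j=C\log(n\kappa/\epsilon)$ suffices. In (b), take $j=\lceil\sigma\rceil$. Taylor's theorem gives $\alpha\le CM^{-\sigma/D}$. Since $Y$ reveals at rate $\pi-\delta$, it suffices to take $M$ of order $n^{D/(2\sigma)}$.

Finally, a function $f$ in the RKHS of $e^{-a\|x-x'\|^2}$ extends to an entire function with $|f(z)|\le\|f\|e^{2a\|\mathrm{Im}\,z\|^2}$. Suppose the log-potentials have bounded norm in this space. On a small fixed complex neighborhood of the cube, the sum of those at one node is bounded and has imaginary part at most $1$ in absolute value. The normalizing integral of $p_s$ then has real part bounded away from zero, so (a) applies. \qed

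\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We draw $P^\star$ from a prior with parameter $\theta$, and let $X'\sim Q$. The prior average of the calibration error is the total variation distance between the laws of $(\theta,Q,X)$ and $(\theta,Q,X')$. It is therefore enough to distinguish these with a test that may use $\theta$ and $Q$.

In each case, the model consists of $n_0=\lfloor n/r\rfloor$ independent blocks with i.i.d.\ parameters $\theta_i$; in (a) we take $r=1$. Any remaining nodes are independent and uniform. Let $I_i$ be the training data and the test observation for block $i$.

\subsection{A Test for Miscalibration}

\begin{lemma}\label{lem:test}
Let $V_i$ be a fixed function of the test configuration on block $i$, taking two values in $[-1,1]$. Let $|g|\le G$, and put
\[
\psi(I_i)=\inf_\lambda\E\big[g(\theta_i,\lambda)(V_i-\lambda)\mid I_i\big],
\]
where $\lambda$ ranges between the two values. If $\E\psi(I_i)\ge\gamma>0$, then the average calibration error of any learner is at least $1-CG^2\gamma^{-2}n_0^{-1/4}$.
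\end{lemma}

\begin{proof}
We use the pinning argument of \cite{Montanari,RT}. Let $\mathcal T$ be the set of the first $\tau$ terms of an i.i.d.\ uniform sequence of blocks, with $\tau$ uniform on $\{0,\dots,\lceil\sqrt{n_0}\rceil-1\}$. Under any $Q$, revealing the two-valued variable $V_j$ lowers the expected conditional variance of $V_i$ by at least their squared conditional covariance. The decrements sum to at most one. Hence
\[
\E_Q\,\frac1{n_0^2}\sum_{i,j}\mathrm{Cov}_Q(V_i,V_j\mid V_{\mathcal T})^2\le n_0^{-1/2}.
\]
For a configuration with block values $v$, let $\lambda_i=\E_Q[V_i\mid V_{\mathcal T}=v_{\mathcal T}]$, chosen arbitrarily in its range if undefined. Define
\[
W=\frac1{n_0}\sum_{i\notin\mathcal T}g(\theta_i,\lambda_i)(v_i-\lambda_i).
\]
For $X'$, the covariance bound gives $\E W^2\le G^2n_0^{-1/4}$.

For $X$, condition on all the learner's inputs and randomness, on $\mathcal T$, and on $V_{\mathcal T}$. The $\lambda_i$ are then fixed. The pairs $(\theta_i,V_i)$ with $i\notin\mathcal T$ are independent, with their laws given $I_i$. So $W$ has conditional mean at least $n_0^{-1}\sum_{i\notin\mathcal T}\psi(I_i)$, and conditional variance at most $4G^2/n_0$. The $\psi(I_i)$ are i.i.d.\ and bounded by $2G$, and $|\mathcal T|\le\sqrt{n_0}$. It follows that $\E(\gamma-W)_+^2\le CG^2/n_0$. Test whether $W>\gamma/2$.
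\end{proof}

\subsection{The Logarithm}

Let $t_l=1+l/(m+1)$ for $0\le l\le m+1$. Let each bit $V_i=X_i\in\{0,1\}$ have a mean $\theta_i$ drawn uniformly from the points $t_l/(1+t_l)\in[1/2,2/3]$. Let $\mathcal L_l$ be the Lagrange polynomials for the nodes $t_l$. For $a\in\{0,1\}$, define $h_a$ at the $l$th point as $(m+2)(1+t_l)^{m+1}$ times the coefficient of $t^a$ in $\mathcal L_l$. Interpolating $t^j$ shows that
\[
\E\big[h_a(\theta_i)\,\theta_i^j(1-\theta_i)^{m+1-j}\big]=\one\{j=a\},\qquad0\le j\le m+1 .
\]
The numerator of $\mathcal L_l$ has coefficients at most $3^{m+1}$ in absolute value. Its denominator has absolute value $l!\,(m+1-l)!/(m+1)^{m+1}\ge(2e)^{-m-1}$. Thus $|h_a|\le e^{Cm}$.

Put $\lambda_0=(1-\pi)/(2m)$ and
\[
g(\theta,\lambda)=-h_0(\theta)/\lambda_0+\one\{\lambda\le\lambda_0\}\,h_1(\theta).
\]
Fix a training column and a value of $\lambda$. We list the contributions to $\E[g(\theta_i,\lambda)(X_i-\lambda)]$ from this column together with $X_i=0$, and together with $X_i=1$.
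\begin{itemize}
\item For the all-zero column they are $\lambda/\lambda_0$ and $(1-\lambda)\one\{\lambda\le\lambda_0\}$. Both are nonnegative, and their sum is at least $1$.
\item For each of the $m$ columns with a single one, they are $-\lambda\one\{\lambda\le\lambda_0\}\ge-\lambda_0$ and $0$.
\item For every other column both vanish.
\end{itemize}
With probability $1-\pi$ the bit is hidden, and the same $\lambda$ must serve for both of its values. Hence $\E\psi\ge1-\pi-m\lambda_0=(1-\pi)/2$. Since $G\le e^{Cm}$, Lemma~\ref{lem:test} proves (a).

\subsection{The Size of the Reserve}

On each block take spins in $\{\pm1\}$, and let $V_i$ be their product. The block has density $1+b\theta_iV_i$, where $\theta_i$ is a uniform sign. Any proper subset of the spins is uniform and independent of $(\theta_i,V_i)$.

Let $u=\E[\theta_i\mid I_i]$. Let $\Sigma$ be the sum of the at most $m+1$ fully observed values of the product. For $b\le1/2$ we have $|u|=|\tanh(\Sigma\operatorname{artanh}b)|\le2b|\Sigma|$.

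Take $A=C_1\sqrt{m\log(2m)}$ and $b=1/(C_2m)$, with $C_1$ and then $C_2$ large. Then $Ab\le1/4$, and Hoeffding's inequality gives $\E(2|\Sigma|-A)_+\le1/4$. For $g(\theta,\lambda)=\theta-Ab\operatorname{sign}\lambda$,
\[
\psi(I_i)\ge\E[\theta_iV_i\mid I_i]-(|u|-Ab)_+-Ab\,\big|\E[V_i\mid I_i]\big| .
\]
Unless the whole test block is revealed, $\E[V_i\mid I_i]=bu$. Therefore
\[
\E\psi\ge b\big(1-\tfrac14-A\pi^r-Ab\big)\ge b/4\qquad\text{if }A\pi^r\le1/4 .
\]
Since $G\le2$, Lemma~\ref{lem:test} proves (b).

\subsection{H\"older Conditionals}

Divide $[0,1]^{rD}$ into $H$ equal cubes, with $H$ of order $C_1(m+1)$. Fix a nonzero smooth function, compactly supported inside the unit cube and bounded by one, that integrates to zero in each coordinate. Let $\varphi$ consist of a rescaled copy of it on each cell. Then $v=\int\varphi^2>0$ does not depend on $H$.

Give block $i$ the density $1+b\,\theta_{i,z(x)}\varphi(x)$. Here $z(x)$ is the cell containing $x$, the $\theta_{i,z}$ are independent uniform signs, and $b=H^{-\sigma/(rD)}/C$. Every proper subset of a block is uniform. Thus $p_s$ equals the block density, and lies in the required ball for large $C$.

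Let $I$ denote all the learner's inputs and randomness. Given $I$, the blocks are independent, and so are the signs. Only fully observed blocks carry information about the signs. Let $N_{i,z}$ count the fully observed points of block $i$ in cell $z$, so that $\sum_zN_{i,z}\le m+1$. The posterior mean of $\theta_{i,z}$ is $\tanh\sum\operatorname{artanh}(b\varphi)$, summed over these points. Its absolute value is at most $bN_{i,z}$.

Let $\mathcal Z_i$ be the set of cells to which $Q$ gives probability at most $2/H$ in block $i$. It contains at least half the cells. Writing $x_i$ for the $i$th block of $x$, define
\[
W(x)=\sum_i\theta_{i,z(x_i)}\,\varphi(x_i)\,\one\{z(x_i)\in\mathcal Z_i\}.
\]
Given $(I,X')$, the variable $W(X')$ has variance at most $n_0$. Its conditional mean is at most
\[
b\sum_iN_{i,z(X_i')}\one\{z(X'_i)\in\mathcal Z_i\},
\]
a nonnegative variable with expectation at most $2bn_0(m+1)/H$.

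Given $I$, the variable $W(X)$ also has variance at most $n_0$. We bound the conditional mean of its $i$th term.
\begin{itemize}
\item If some variable of the test block is hidden, the mean is $b$ times the integral of $\varphi^2\one\{z\in\mathcal Z_i\}$ over the hidden coordinates. The term linear in $\varphi$ integrates to zero. This mean is nonnegative, and is at least $bv/2$ if the whole block is hidden.
\item If the test block is fully observed, it moves the posterior mean of its sign in the direction of $\varphi(X_i)$. The mean is therefore at least $-b$ times the number of training points in its cell. That number has expectation $m/H$.
\end{itemize}
The number of wholly hidden blocks is binomial with mean $(1-\pi)^rn_0$. Put $a=v(1-\pi)^r/2$. Suppose that $C_1$ is large, and that $b\sqrt{n_0}$ exceeds a large constant. Markov's and Chebyshev's inequalities then give
\[
\Pr\big(W(X)>abn_0/2\big)\ge3/4,\qquad\Pr\big(W(X')>abn_0/2\big)\le1/4 .
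\]
The condition on $b\sqrt{n_0}$ holds when $m\le n^{rD/(2\sigma)}/C$. This proves (c). \qed

\begin{thebibliography}{99}\small
\bibitem{AKN} P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. \emph{JMLR}, 2006.
\bibitem{AR} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, 2009.
\bibitem{BBK} E. Boix-Adser\`a, G. Bresler and F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969, 2021.
\bibitem{BK} G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. \emph{Annals of Statistics}, 2020.
\bibitem{CL} H. Cui and J. Liu. A black-box debiasing framework for conditional sampling. arXiv:2510.11071, 2025.
\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electronic Journal of Statistics}, 2020.
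\bibitem{HG} U. Heinemann and A. Globerson. Inferning with high girth graphical models. \emph{ICML}, 2014.
\bibitem{KO} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 1994.
\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{LDWR} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: Splitting a single data point. \emph{JASA}, 2025.
\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{KBP} L. Song, A. Gretton, D. Bickson, Y. Low and C. Guestrin. Kernel belief propagation. \emph{AISTATS}, 2011.
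\bibitem{SGG} L. Song, A. Gretton and C. Guestrin. Nonparametric tree graphical models via kernel embeddings. \emph{AISTATS}, 2010.
\bibitem{SHSF} L. Song, J. Huang, A. Smola and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. \emph{ICML}, 2009.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{Verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory}, 2010.
\bibitem{VGS} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{Wainwright} M. J. Wainwright. Estimating the ``wrong'' graphical model: Benefits in the computation-limited setting. \emph{JMLR}, 2006.
\end{thebibliography}

\end{document}
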